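# The Limits of Ordered Contention Resolution under Negative Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dependent rounding makes the edges at each vertex negatively correlated. Brubach, Grammel, Ma, MacRury and Srinivasan used this property to obtain a $(1-1/e)$-balanced contention resolution scheme for rank-1 matroids when the order can be chosen. They asked whether the same constant is possible in random order. We show that it is not. For schemes that know the joint distribution, the optimal random-order constant lies between $0.5929$ and $0.5951$; the previous bounds were $1/2$ and $1-1/e$.

We also determine how far their $(1-1/e)$-guarantee for bipartite stochastic matching extends beyond a unit-patience side. Suppose that only marginals, degree preservation and negative correlation are assumed of the rounding. Then the best matching among the rounded, active edges retains in the worst case exactly $5/12$ of the LP value if one side has patience at most $2$, and exactly $1/3$ once patience $3$ is allowed. Our construction also shows that if negative correlation is assumed only at each vertex, then $1/3$ is the optimal balancedness for matchings, both offline and in random order.

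## 1. Introduction

A contention resolution scheme receives a random set of *active* elements and keeps a feasible subset of them. It is *$c$-balanced* if every element, conditional on being active, is kept with probability at least $c$. Most schemes assume that elements are active independently. This assumption fails when the active set comes from dependent rounding [9], the standard way to enforce patience constraints in bipartite stochastic matching [3]. Three features describe the resulting problem.

**Negative correlation.** Let $Z_i\in\{0,1\}$ indicate that element $i$ is active. We call $(Z_i)$ *negatively correlated* if

$$\Pr[Z_i=b\text{ for all }i\in S]\le\prod_{i\in S}\Pr[Z_i=b]\qquad\text{for all sets }S\text{ and }b\in\{0,1\}.\tag{1}$$

This is also called negative cylinder dependence. Dependent rounding guarantees (1) among the edges at any one vertex.

**Orders allowed.** An *offline* scheme sees the whole active set. An *ordered* scheme learns each $Z_i$ when $i$ arrives and must decide at once. The order may be chosen by the scheme, uniformly random, or fixed in advance. All schemes in this paper may use the joint distribution of $(Z_i)$. Without it, no random-order scheme beats $1/2$ even for a single item [4].

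**Constraints considered.** In a *rank-1 matroid*, at most one element may be kept, and the marginals $z_i=\Pr[Z_i=1]$ sum to at most $1$. For *matchings*, the elements are edges, and the same two conditions hold at every vertex.

Brubach et al. [4] showed that (1) suffices for $(1-1/e)$-balancedness in a rank-1 matroid if the scheme chooses the order. The same analysis gives their $(1-1/e)$-approximation for bipartite stochastic matching with a unit-patience side. We study what remains when either the choice of order or the unit-patience side is given up.

### 1.1. Summary of Results

**Result 1.** *Under (1), no random-order scheme for rank-1 matroids is* **0.5951**-*balanced on all instances, even if it is told the order in advance.*

This answers the open question of [4] in the negative. Independent elements do admit $1-1/e\approx0.632$ in random order [11], so negative correlation is strictly worse than independence. The slightly weaker bound $0.5953$ holds for distributions that the procedure of Gandhi et al. [9] itself produces on a star, under a suitable history-dependent choice of rounding steps.

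**Result 2.** *Under (1), there is a* **0.5929**-*balanced random-order scheme for rank-1 matroids. Only the case $b=0$ of (1) is needed.*

The best previous guarantee was $1/2$, which [4] derives from [5]. Results 1 and 2 do not give the exact constant, but they reduce the gap from $0.132$ to about $0.002$.

The random-order schemes of [4] are *attenuation schemes*. Such a scheme draws a random subset of the elements, independently of the order and of the active set, and keeps the first active element in that subset. For this class we obtain the exact answer. Let $W(r)$ denote the solution of $we^w=r$.

**Corollary 1.** *Under (1), the optimal balancedness of random-order attenuation schemes for rank-1 matroids is exactly $1-W(2)/2\approx0.5737$.*

**Corollary 2.** *Under (1), the optimal balancedness for rank-1 matroids in a fixed, known order lies between $1-W(1)\approx0.4329$ and $4/9$.*

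In a fixed order, independence gives $1/2$ [2], and the classical prophet inequality survives under a conditional form of negative dependence [14]. Corollary 2 shows that (1) does not preserve $1/2$-balancedness. The closest other work concerns pairwise independence [6, 10], which is incomparable with (1), and offline schemes under the stronger assumption of weak negative regression [13].

**Result 3.** *Consider bipartite stochastic matching in which one side has patience at most $t$. Round an optimal solution of the standard LP by any method with the three guarantees of [9]. In the worst case, the best matching among the rounded, active edges has expected weight exactly* **5/12** *of the LP value for $t=2$, and exactly* **1/3** *for every $t\ge3$.*

The value for $t=1$ is $1-1/e$, by [4]. For $t\ge 3$, the $1/3$-guarantee of Bansal et al. [3] is therefore the best that follows from these three properties, however the rounded edges are probed. For $t=2$, the upper bound covers all ways of probing the rounded edges, but we attain $5/12$ only offline.

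Result 3 is a limit on the method. Better approximations are known by combining it with a second algorithm [1] or by changing the LP [7].

**Corollary 3.** *If (1) is assumed only among the edges at each vertex, the optimal balancedness for matchings is exactly $1/3$. This holds offline and in random order, for bipartite and for general graphs.*

Under independence, the random-order guarantee of [4] is $0.432$, and it has since been raised above $0.47$ [12].

### 1.2. Description of Techniques

**Rare elements that change the correlation.** In our hard instance, the common elements usually behave almost independently, so a scheme must often accept the first one it sees. When a rare element is active, the common elements become mutually exclusive. Their marginals do not change, but one of them is now almost always active and may block the rare element. The same switch appears in a three-element example of Qiu and Singla [13, Proposition 3.3], who use it to separate two notions of negative dependence. We use many rare elements, so that seeing inactive ones reveals little.

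**Acceptance windows.** Our scheme accepts each element only during a final window of time. Time-dependent acceptance is familiar from [8, 11], and tuning each element to a target probability is familiar from [2, 5]. The new step is to show that the target can be reached. We derive a family of inequalities from (1) and solve the resulting extremal problem in closed form.

**Random star forests.** A degree equal to $0,1,3$ with probabilities $\frac13,\frac12,\frac16$ has the first three moments of a Poisson variable of mean $1$. Moment matching of this kind is standard in work on limited independence (see, e.g., [10]). We observe that a disjoint union of three-edge stars realizes these degrees on both sides of a bipartite graph. A matching can use only a third of its edges.

### 1.3. Roadmap

Section 2 gives the definitions and two lemmas. Sections 3 and 4 prove Results 1 and 2, and Section 4 ends with Corollaries 1 and 2. Section 5 proves Result 3 and Corollary 3.

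## 2. Notation and Preliminaries

In stochastic matching, edge $e$ has weight $w_e\ge0$ and exists independently with probability $p_e$. Let $P_e$ indicate that it exists. At most $t_v$ of the edges $\delta(v)$ at a vertex $v$ may be probed, and a probed edge that exists must be matched. The standard relaxation [3] is

$$\mathsf{LP}=\max\Big\{\sum_e w_ep_ey_e:\ \sum_{e\in\delta(v)}p_ey_e\le1,\ \sum_{e\in\delta(v)}y_e\le t_v\ \ \forall v,\quad y\in[0,1]^E\Big\}.$$

**Definition 1.** A random $Y\in\{0,1\}^E$, independent of $(P_e)$, is a *valid rounding* of $y$ if:

1. $\mathbb E[Y_e]=y_e$ for every edge $e$;
2. $\sum_{e\in\delta(v)}Y_e$ is always the floor or the ceiling of $\sum_{e\in\delta(v)}y_e$, for every $v$;
3. $(Y_e)_{e\in\delta(v)}$ satisfies (1), for every $v$.

Gandhi et al. [9] construct a valid rounding for every bipartite graph. Contention resolution is then applied to $Z_e=Y_eP_e$.

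**Lemma 1.** *Suppose (1) holds for $b=0$. Then $\mathbb E[Z_iZ_j]\le z_iz_j$ for $i\ne j$. Moreover, if each element $i$ is marked independently with probability $\theta_i$, then some marked element is active with probability at least $1-\exp(-\sum_i\theta_iz_i)$.*

*Proof.* The first claim is (1) for $S=\{i,j\}$, rearranged. For the second, apply (1) to the marked set and average. The probability that no marked element is active is at most $\prod_i(1-\theta_iz_i)\le\exp(-\sum_i\theta_iz_i)$. ∎

The next lemma verifies (1) in both of our constructions. Define the convex function

$$\psi(v)=2\int_0^1(1-x)e^{-xv}\,dx=\frac{2(e^{-v}-1+v)}{v^2}.$$

**Lemma 2.** *Consider $n$ elements, of which at most three are ever active together. Suppose each element is active with probability $z\le1/n$, each pair with probability $\alpha z^2$, and each triple with probability $\beta z^3$, where $\alpha,\beta\le1$. Then (1) holds provided that*

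$$\alpha-\beta v/3\le\max\{1-v/3,\ \psi(v)-z\}\qquad\text{for all }v\in[0,1].$$

*Proof.* The case $b=1$ is immediate. For $b=0$, let $|S|=k\ge2$ and $v=(k-2)z$. By inclusion–exclusion, $S$ has no active element with probability

$$1-kz+\binom k2z^2\,(\alpha-\beta v/3).$$

By Taylor's theorem,

$$(1-z)^k=1-kz+\binom k2z^2\cdot2\int_0^1(1-x)(1-xz)^{k-2}\,dx.$$

We have both $(1-xz)^{k-2}\ge1-xv$ and $(1-xz)^{k-2}\ge e^{-xv}-(k-2)z^2/2\ge e^{-xv}-z$. So the factor multiplying $\binom k2z^2$ in the last display is at least $\max\{1-v/3,\psi(v)-z\}$. ∎

## 3. Construction and Analysis for Result 1

### 3.1. Description of the Instance

There are $n\ge2$ *common* elements and $n$ *rare* elements. Put $\varepsilon=1/n$ and $z=(1-\varepsilon)/n$. Let $\mu$ be an exchangeable, negatively correlated distribution on the common elements with marginals $z$. Write $\mu_k$ for the probability that exactly $k$ elements are active under $\mu$. The active set is drawn from one of two branches.

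- **Ordinary branch**, with probability $1-\varepsilon$. No rare element is active, and the common elements follow $\mu$.
- **Rare branch**, with probability $\varepsilon$. One uniformly random rare element is active. Independently, at most one common element is active, each with probability $z$.

The marginals sum to $1$.

**Lemma 3.** *This distribution satisfies (1).*

*Proof.* Mutually exclusive events satisfy (1), because $1-\sum_i x_i\le\prod_i(1-x_i)$ for $x_i\in[0,1]$. So the rare elements satisfy (1). Conditional on their states, the common elements follow one of two distributions, each of which satisfies (1) with the same marginals $z$. Split $S$ into its rare and common parts and multiply the two bounds. ∎

### 3.2. Analysis of an Arbitrary Scheme

**Lemma 4.** *Suppose a random-order scheme, which may be told the order in advance, is $c$-balanced on this instance. Then for some $s\in[0,1]$,*

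$$c\le\min\Big\{1-\frac{s^2}2,\ \ 1-\mu_0-(1-s)\mu_1\Big\}+\frac2n.\tag{2}$$

*Proof.* Fix the order and a common element $i$. Let $a_i$ be the probability that the scheme keeps $i$ when $i$ is the first active element. The scheme has then seen the same history in either branch, so $a_i$ does not depend on the branch. Let $f_i$ be the fraction of rare elements that arrive after $i$.

Now choose both the order and $i$ uniformly at random. Write $a,f$ for the resulting values, and put $s=\mathbb E[a]$.

*Rare elements.* The variable $f$ is uniform on $\{0,\frac1n,\dots,1\}$. It can be coupled with a uniform $U\in[0,1]$ so that $f\ge U-1/n$. Hence $\mathbb E[(s-f)^+]\le s^2/2+1/n$. Since $0\le a\le1$, we have $af\ge sa-(s-f)^+$, and so

$$\mathbb E[af]\ge s^2/2-1/n.$$

In the rare branch, the scheme keeps a common element before the active rare element arrives with probability $(1-\varepsilon)\mathbb E[af]$. Therefore

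$$c\le1-(1-\varepsilon)\mathbb E[af]\le1-s^2/2+2/n.\tag{3}$$

*Common elements.* In the ordinary branch, conditional on exactly one element being active, that element is kept with probability $s$. Summing the guarantee over the common elements gives

$$c(1-\varepsilon)\le\varepsilon+(1-\varepsilon)\big(1-\mu_0-(1-s)\mu_1\big).$$

As $\varepsilon/(1-\varepsilon)\le2/n$, this proves (2). ∎

**Theorem 1 (Result 1).** *For every $c>0.59507$, there is a rank-1 instance satisfying (1) on which no random-order scheme is $c$-balanced, even if it is told the order in advance.*

*Proof.* Let $\alpha=0.9543$ and $\beta=0.6582$. Let $\mu$ be the exchangeable distribution with

$$\mu_3=\beta\binom n3z^3,\quad \mu_2=\alpha\binom n2z^2-3\mu_3,\quad \mu_1=nz-2\mu_2-3\mu_3,\quad \mu_0=1-\mu_1-\mu_2-\mu_3.\tag{4}$$

As $n\to\infty$,

$$(\mu_0,\mu_1,\mu_2,\mu_3)\to(0.36745,\ 0.3748,\ 0.14805,\ 0.1097),$$

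so $\mu$ is a probability distribution for large $n$. Its elements, pairs and triples are active with probabilities $z$, $\alpha z^2$ and $\beta z^3$.

We have $\psi(7/8)=0.762415\ldots$ and $\psi'(7/8)=-0.219363\ldots$. Since $\psi$ lies above its tangent at $7/8$,

$$\psi(v)\ge0.95435-0.2194\,v=\alpha-\beta v/3+0.00005\qquad(v\ge0).$$

By Lemma 2, $\mu$ satisfies (1) for large $n$. By Lemma 3, so does the whole instance.

Now apply Lemma 4. If $s\ge0.9$, the first term in (2) is at most $0.595$. If $s\le0.9$, the second is at most $1-\mu_0-0.1\mu_1$, which tends to $0.59507$. ∎

### 3.3. An Instance Produced by Dependent Rounding

On a star, a step of the procedure in [9] takes any two fractional edges. It shifts value between them, without bias and preserving their sum, until one becomes integral. The choice of the two edges is free and may depend on earlier outcomes.

**Proposition 1.** *There are a star, a feasible LP solution $y$, and a rule for choosing these steps, such that the resulting distribution of $(Z_e)$ has no $0.5953$-balanced random-order scheme.*

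*Proof.* Take $\mu$ to be the product distribution, so that $\mu_0,\mu_1\to1/e$. In the limit, the first term of (2) decreases in $s$ and the second increases. They meet at $s=(\sqrt{1+4e}-1)/e$, where they equal $0.59523\ldots$. It remains to produce this instance by rounding.

Represent each element by an edge with $p_e=1$ and with $y_e$ equal to its marginal. Add dummy edges with $p_e=0$: one of value $1-\varepsilon$ for the group of rare edges, and one of value $1-z$ for each common edge. Give the center patience $n+1$ and the leaves patience $1$.

First round the rare edges and their dummy among themselves. Their values sum to $1$, so exactly one survives. If it is the dummy, round each common edge against its own dummy, which yields $\mu$. Otherwise, round the common edges against each other until one carries their total value $1-\varepsilon$, and finish by any fixed rule. Then at most one common edge survives, each with probability $z$. These are the two branches of Section 3.1. ∎

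**Remark.** These bounds concern schemes that learn about the rounding only through the arriving $Z_e$. They do not apply to a probing algorithm that inspects $Y$ beforehand. Also, the instances are not negatively associated, since the events "some rare element is active" and "some common element is active" are positively correlated.

## 4. Algorithm and Analysis for Result 2

### 4.1. Description of the Algorithm

Discard elements with $z_i=0$, and let $n$ elements remain. We represent the random order by independent uniform arrival times $T_i\in[0,1]$. A scheme can generate these by sorting $n$ uniform samples. Given *window lengths* $s\in[0,1]^n$, call $i$ *eligible* if $Z_i=1$ and $T_i\ge1-s_i$.

**Algorithm 1.** Keep the first eligible element.

Let $q_i(s)$ be the probability that $i$ is kept, conditional on $Z_i=1$.

**Lemma 5.** *For every $c\ge0$, there is an $s\in[0,1]^n$ such that $q_i(s)\le c$ for all $i$, with equality whenever $s_i<1$.*

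*Proof.* Each $q_i$ is continuous, vanishes at $s=0$, and is non-increasing in $s_j$ for $j\ne i$. Maximize $\sum_i s_i$ over the nonempty compact set $\{s:q_i(s)\le c\ \forall i\}$. If the maximizer had $q_i(s)<c$ and $s_i<1$, we could increase $s_i$ slightly and stay in the set. ∎

Only the elements with $s_i=1$ can fall short of $c$. Such an element, when active, is lost only if another active element $j$ has $1-s_j\le T_j<T_i$. The arrival times satisfy this condition with probability $s_j^2/2$. By Lemma 1 and a union bound,

$$s_i=1\quad\Longrightarrow\quad q_i(s)\ge1-\frac12\sum_jz_js_j^2.\tag{5}$$

It therefore suffices to bound $\sum_jz_js_j^2$.

### 4.2. Analysis of the Algorithm

Throughout this subsection, (1) is assumed only for $b=0$.

**Lemma 6.** *Suppose $q_i(s)\le c$ for all $i$. Then for every $\theta\in[0,1]^n$,*

$$1-\exp\Big(-\sum_i\theta_iz_is_i\Big)\le\Big(\sum_i\theta_iz_i\Big)\Big(c+\frac12\sum_j(1-\theta_j)z_js_j^2\Big).$$

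*Proof.* Put each $i$ in a set $H$ with probability $\theta_i$, independently of everything else. Apply Lemma 1, marking $i$ when $i\in H$ and $T_i\ge1-s_i$. It shows that the left side is at most the probability that $H$ contains an eligible element.

When $H$ contains an eligible element, one of two events occurs. The first is that the kept element lies in $H$, which has probability at most $c\sum_i\theta_iz_i$. The second is that there are active $i\in H$ and $j\notin H$ with $1-s_j\le T_j<T_i$. For a given pair $i\ne j$, this has probability at most $\theta_i(1-\theta_j)z_iz_js_j^2/2$. Summing over pairs proves the lemma. ∎

We next find a continuous profile of window lengths for which the corresponding inequalities are tight on every prefix. For $\rho\in[0,1]$, define

$$M(\rho)=\frac{\rho}{1+\rho}\left(\frac{\sqrt2+\rho}{\sqrt2-\rho}\right)^{1/\sqrt2}.$$

This function is strictly increasing, with $M(0)=0$ and $M(0.7555)<1<M(1)$. Let $\rho_0\approx0.7556$ solve $M(\rho_0)=1$, and set

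$$c_0=\frac{\rho_0(2+\rho_0)}{2(1+\rho_0)}=0.59299\ldots$$

The inequality $\rho_0>0.7555$ already gives $c_0>0.5929$.

**Lemma 7.** *There is a continuous non-increasing $g:[0,1]\to[0,1]$ such that $\frac12\int_0^1g^2=1-c_0$ and*

$$1-\exp\Big(-\int_0^mg\Big)=m\Big(c_0+\frac12\int_m^1g^2\Big)\qquad\text{for all }m\in[0,1].\tag{6}$$

*Proof.* For $m=M(\rho)$ with $0<\rho\le\rho_0$, put $g(m)=\rho/m$. This extends continuously to $g(0)=1$. We have

$$\frac{M'(\rho)}{M(\rho)}=\frac1{\rho(1+\rho)}+\frac1{1-\rho^2/2}.$$

Thus the derivative of $\ln g(M(\rho))$ is $\frac1{1+\rho}-\frac1{1-\rho^2/2}\le0$, and $g$ is non-increasing.

Let $G(m)=\int_0^mg$. Then

$$\frac{d}{d\rho}G(M(\rho))=\frac{\rho M'(\rho)}{M(\rho)}=\frac1{1+\rho}+\frac{\rho}{1-\rho^2/2},\qquad\text{so}\qquad e^{-G(m)}=\frac{1-\rho^2/2}{1+\rho}.$$

Put $F(m)=(1-e^{-G(m)})/m$. Then $F(1)=c_0$. Using $mg(m)=\rho$,

$$F'(m)=\frac{(1+\rho)e^{-G(m)}-1}{m^2}=-\frac{\rho^2}{2m^2}=-\frac{g(m)^2}2.$$

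Integrating from $m$ to $1$ gives (6). As $m\to0$, $F(m)\to g(0)=1$, which gives $\frac12\int_0^1g^2=1-c_0$. ∎

**Lemma 8.** *If $q_i(s)\le c_0$ for all $i$, then $\frac12\sum_jz_js_j^2\le1-c_0$.*

*Proof.* Order the elements so that $s_1\ge\dots\ge s_n$. Starting at $0$, lay out consecutive intervals of lengths $z_1,\dots,z_n$. Let $h$ equal $s_i$ on the $i$-th interval and $0$ on the rest of $[0,1]$.

Apply Lemma 6 with $\theta_i$ equal to the fraction of the $i$-th interval that lies in $[0,m]$. This gives

$$1-\exp\Big(-\int_0^mh\Big)\le m\Big(c_0+\frac12\int_m^1h^2\Big)\qquad\text{for all }m\in[0,1].\tag{7}$$

Let $D(x)=\int_0^x(h-g)$, and let $m$ be any maximizer of $D$ on $[0,1]$. We claim that

$$\int_m^1h^2\le\int_m^1g^2.\tag{8}$$

The function $h+g$ is non-increasing and takes values in $[0,2]$. For each $\lambda$, the set $\{x\in[m,1]:h(x)+g(x)>\lambda\}$ is therefore a possibly empty interval with endpoints $m$ and some $x_\lambda\ge m$. Hence

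$$\int_m^1(h-g)(h+g)=\int_0^2\big(D(x_\lambda)-D(m)\big)\,d\lambda\le0,$$

which proves (8).

By (8), the right side of (7) is at most the right side of (6) at this $m$. Comparing the left sides gives $D(m)\le0=D(0)$. So $0$ is also a maximizer of $D$, and (8) holds with $m=0$. We conclude that

$$\sum_jz_js_j^2=\int_0^1h^2\le\int_0^1g^2=2(1-c_0).\qquad∎$$

**Theorem 2 (Result 2).** *Suppose $\sum_iz_i\le1$ and (1) holds for $b=0$. Then there are window lengths, depending on the joint distribution, for which Algorithm 1 is $c_0$-balanced.*

*Proof.* Take $s$ from Lemma 5 with $c=c_0$. If $s_i<1$, then $q_i(s)=c_0$. If $s_i=1$, then $q_i(s)\ge c_0$ by (5) and Lemma 8. ∎

**Computing the windows.** Suppose we can sample the active set conditional on $Z_i=1$, for each $i$. Let $1/\eta$ be an integer, and start from $s=0$. In each round, estimate every $q_i(s)$ to within $\eta$. If some $i$ has $s_i<1$ and an estimate below $c_0-2\eta$, increase $s_i$ by $\eta$; otherwise stop.

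A step raises $q_i$ by at most $\eta$ and raises no other $q_j$, so the hypothesis of Lemma 8 is preserved. The process stops after at most $n/\eta$ steps with a $(c_0-3\eta)$-balanced scheme. By Hoeffding's inequality, $\mathrm{poly}(n,1/\eta)$ samples make all the estimates accurate with high probability.

### 4.3. Attenuation Schemes and Fixed Orders

*Proof of Corollaries 1 and 2.* We first prove both guarantees. Let $r=2$ for a random order and $r=1$ for a fixed order, and put $c=1-W(r)/r=1-e^{-W(r)}$. Mark each $i$ independently with probability $s_i$, and keep the first marked active element.

The proof of Lemma 5 applies unchanged to this rule. Take the resulting $s$, and let $\Lambda=\sum_iz_is_i$. By Lemma 1,

$$1-e^{-\Lambda}\le\sum_iz_iq_i(s)\le c,$$

so $\Lambda\le W(r)$. If $s_i=1$, a union bound gives $q_i(s)\ge1-\Lambda/r\ge c$. Hence the scheme is $c$-balanced.

For the upper bound in Corollary 1, use the instance of Section 3.1 with $\mu$ the product distribution. Suppose the scheme's random subset contains an expected fraction $s$ of the common elements. The rare elements force $c\le1-(1-\varepsilon)s/2$. By Jensen's inequality, the common elements force $c\le1-(1-z)^{sn}+2/n$. Letting $n\to\infty$ gives

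$$c\le\max_{s\in[0,1]}\min\{1-s/2,\ 1-e^{-s}\}=1-W(2)/2.$$

For the upper bound in Corollary 2, define $\mu$ by (4) with $\alpha=\beta=1$. Here $\mu_2=\binom n2z^2(1-(n-2)z)\ge0$, and $(\mu_0,\mu_1,\mu_2,\mu_3)\to(\frac13,\frac12,0,\frac16)$. So $\mu$ is a distribution for large $n$, and Lemma 2 applies.

Let all common elements arrive before all rare ones, and repeat the proof of Lemma 4 with $f=1$. The first inequality of (3) becomes $c\le1-(1-\varepsilon)s$. In the limit,

$$c\le\max_{s\in[0,1]}\min\{1-s,\ \tfrac16+\tfrac s2\}=\tfrac49.\qquad∎$$

## 5. Construction and Analysis for Result 3

Given a valid rounding $Y$, let $\nu$ be the maximum weight of a matching in $\{e:Y_eP_e=1\}$. No algorithm that probes only rounded edges can collect more than $\nu$, even if it sees $Y$ and chooses its order adaptively.

Let $\gamma_t$ be the infimum of $\mathbb E[\nu]/\mathsf{LP}$ over all bipartite instances in which one side has patience at most $t$, all optimal LP solutions, and all valid roundings. The analysis of [4] uses only Definition 1 and gives $\gamma_1\ge1-1/e$. A star with $n$ unit-weight edges of probability $1/n$ and center patience $n$ shows that this is an equality.

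**Theorem 3 (Result 3).** *We have $\gamma_2=5/12$, and $\gamma_t=1/3$ for every $t\ge3$. The upper bounds hold on instances where every patience is at most $3$ and the optimal probing algorithm collects $\mathsf{LP}$.*

**Description of the instance.** Let $n$ be a multiple of $12$, let $d_1\in\{2,3\}$, and let $d_2=3$. Start with $K_{n,n}$ on sides $V_1,V_2$. Its edges are the *core* edges, and have $p_e=w_e=1$. Each $v\in V_i$ has patience $d_i$. It also has $d_i-1$ pendant *dummy* edges with $p_e=w_e=0$, whose other endpoints have patience $1$. Both $\mathsf{LP}$ and the optimal probing value equal $n$.

**Description of the rounding.** Let $\mathcal F$ be a vertex-disjoint union of stars in $K_{n,n}$ that has, for each $i\in\{1,2\}$, exactly $n/(2d_i)$ stars with center in $V_i$ and $d_i$ leaves. It uses $n/(2d_i)+n/2\le n$ vertices of $V_i$, so it exists. It has exactly $n$ edges. Put $\kappa=(n-1)(n-2)/n^2$, and round as follows.

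1. With probability $\kappa$, permute $V_1$ and $V_2$ independently and uniformly, and round up the image of $\mathcal F$. Otherwise, round up a uniformly random perfect matching of $K_{n,n}$.
2. If $v\in V_i$ now has $N_v$ rounded core edges, round up a uniformly random set of $(d_i-1-N_v)^+$ of its dummy edges.

Define $y=\mathbb E[Y]$.

**Lemma 9.** *The vector $y$ is an optimal LP solution, and $Y$ is a valid rounding of it.*

*Proof.* Exactly $n$ core edges are rounded up. By symmetry, each has $y_e=z:=1/n$. So the matching constraints hold and the objective value is $n$.

Fix $v\in V_i$, and write $d=d_i$ and $N=N_v$. Then

$$\Pr[N=0]=\frac{\kappa(d-1)}{2d},\qquad\Pr[N=1]=1-\frac\kappa2,\qquad\Pr[N=d]=\frac\kappa{2d}.$$

The rounded degree of $v$ is $\max\{N,d-1\}$. It takes only the values $d-1$ and $d$, each with positive probability. This proves degree preservation and the patience constraint at $v$. All conditions are trivial at the pendant vertices, so it remains to verify (1) on $\delta(v)$.

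*Core edges.* Given $N$, the rounded core edges at $v$ form a uniformly random $N$-subset. A given pair is rounded up with probability

$$\frac{\mathbb E[N(N-1)]}{n(n-1)}=\frac{d-1}2\Big(1-\frac2n\Big)z^2.$$

A given triple is rounded up with probability $\kappa/(n(n-1)(n-2))=z^3$ if $d=3$, and never if $d=2$. In the notation of Lemma 2, either $\alpha\le1$ and $\beta=1$, or $\alpha\le1/2$ and $\beta=0$. In both cases $\alpha-\beta x/3\le1-x/3$ on $[0,1]$, so the core edges at $v$ satisfy (1).

*Dummy edges.* There is nothing to check if $d=2$. If $d=3$, the two dummy edges have covariance

$$\Pr[N=0]\Pr[N=3]-\Big(\frac{\Pr[N=1]}2\Big)^2\le\frac1{18}-\frac1{16}<0.$$

For two variables, this implies (1).

*Both kinds together.* Fix $S\subseteq\delta(v)$ and $b\in\{0,1\}$. Let $A(N)$ be the conditional probability, given $N$, that all core edges of $S$ equal $b$. Define $B(N)$ in the same way for the dummy edges. The two events are conditionally independent given $N$.

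If $b=1$, then $A$ is non-decreasing and $B$ is non-increasing. If $b=0$, the directions are reversed. In either case, Chebyshev's association inequality gives

$$\mathbb E[A(N)B(N)]\le\mathbb E[A(N)]\,\mathbb E[B(N)].$$

Applying the two previous cases to the right side proves (1). ∎

*Proof of Theorem 3.* **Upper bounds.** A matching contains at most one edge from each star of $\mathcal F$. Hence

$$\frac{\mathbb E[\nu]}{\mathsf{LP}}=\kappa\Big(\frac1{2d_1}+\frac16\Big)+1-\kappa.\tag{9}$$

As $n\to\infty$, this tends to $5/12$ for $d_1=2$ and to $1/3$ for $d_1=3$.

**Lower bound of $1/3$.** This bound is due to Bansal et al. [3]; we give a short version of their argument. Put $Z_e=Y_eP_e$ and $z_e=p_ey_e$. Any two adjacent edges satisfy $\mathbb E[Z_eZ_f]\le z_ez_f$. So, conditional on $Z_e=1$, the number $X$ of active edges adjacent to $e$ has mean at most $2$.

Match the active edges greedily in random order. Edge $e$ is kept whenever it precedes those $X$ edges. By Jensen's inequality, this has conditional probability $\mathbb E[1/(1+X)\mid Z_e=1]\ge1/3$.

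**Lower bound of $5/12$ for $t=2$.** Let $V_1$ be the side with patience at most $2$. At each $v\in V_2$, retain the two heaviest edges with $Z_e=1$, or all of them if there are fewer. Break ties in a fixed way. The retained graph is bipartite and has maximum degree at most $2$. It is therefore a union of two matchings, and $\nu$ is at least half its weight.

Fix $v\in V_2$ and a threshold $\lambda\ge 0$. Let $S$ be the set of edges at $v$ of weight greater than $\lambda$. Put $m=\sum_{e\in S}z_e\le1$ and $N=\sum_{e\in S}Z_e$. Exactly $\min\{N,2\}$ edges of $S$ are retained. Every integer $N\ge0$ satisfies $\min\{N,2\}\ge N-N(N-1)/6$, so

$$\mathbb E[\min\{N,2\}]\ge m-m^2/6\ge5m/6.$$

Integrate over $\lambda$ and sum over $v\in V_2$. The retained graph has expected weight at least $\frac56\mathsf{LP}$, and so $\mathbb E[\nu]\ge\frac5{12}\mathsf{LP}$. ∎

*Proof of Corollary 3.* The greedy argument above does not use bipartiteness, and gives a $1/3$-balanced random-order scheme. Conversely, take $d_1=3$ and declare the rounded core edges active. By Lemma 9, they satisfy (1) at each vertex, with marginals $1/n$. Any $c$-balanced scheme, even an offline one, keeps at least $cn$ edges in expectation. By (9), $c\le1/3+2/n$. Let $n\to\infty$. ∎

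**Remark.** We do not claim that the procedure of [9] can produce the rounding in Lemma 9. Theorem 3 shows that a better analysis of that procedure must use a further property of the rounding or of the chosen LP optimum.

## References

[1] M. Adamczyk, F. Grandoni, J. Mukherjee. Improved approximation algorithms for stochastic matching. *ESA*, 2015.

[2] S. Alaei. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. *SIAM J. Comput.* 43(2), 2014.

[3] N. Bansal, A. Gupta, J. Li, J. Mestre, V. Nagarajan, A. Rudra. When LP is the cure for your matching woes: Improved bounds for stochastic matchings. *Algorithmica* 63(4), 2012.

[4] B. Brubach, N. Grammel, W. Ma, C. MacRury, A. Srinivasan. Improved guarantees for offline stochastic matching via new ordered contention resolution schemes. arXiv:2106.06892.

[5] B. Brubach, K. A. Sankararaman, A. Srinivasan, P. Xu. Attenuate locally, win globally: Attenuation-based frameworks for online stochastic matching with timeouts. *Algorithmica* 82(1), 2020.

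[6] I. Caragiannis, N. Gravin, P. Lu, Z. Wang. Relaxing the independence assumption in sequential posted pricing, prophet inequality, and random bipartite matching. *WINE*, 2021.

[7] M. Derakhshan, A. Ghasemi, C. MacRury. Approximation algorithms for action-reward query-commit matching. arXiv:2603.13487.

[8] S. Ehsani, M. Hajiaghayi, T. Kesselheim, S. Singla. Prophet secretary for combinatorial auctions and matroids. *SODA*, 2018.

[9] R. Gandhi, S. Khuller, S. Parthasarathy, A. Srinivasan. Dependent rounding and its applications to approximation algorithms. *J. ACM* 53(3), 2006.

[10] A. Gupta, J. Hu, G. Kehne, R. Levin. Pairwise-independent contention resolution. arXiv:2406.15876.

[11] E. Lee, S. Singla. Optimal online contention resolution schemes via ex-ante prophet inequalities. *ESA*, 2018.

[12] C. MacRury, W. Ma, N. Grammel. On (random-order) online contention resolution schemes for the matching polytope of (bipartite) graphs. *Oper. Res.* 73(2), 2025.

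[13] F. Qiu, S. Singla. Submodular dominance and applications. *APPROX/RANDOM*, 2022. arXiv:2207.04957.

[14] Y. Rinott, E. Samuel-Cahn. Comparisons of optimal stopping values and prophet inequalities for negatively dependent random variables. *Ann. Statist.* 15(4), 1987.
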